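# GAUSSIAN LOWER BOUNDS FOR ENTROPY MEASURES OF SERIAL DEPENDENCE IN LINEAR PROCESSES

Claude

*Autonomous unpublished manuscript*

The normalized entropy measure of serial dependence, or shadow autocorrelation, equals the squared autocorrelation for a Gaussian process. We ask whether it can be smaller for a linear process with non-Gaussian i.i.d. innovations of finite variance and entropy. It can, but only at finitely many lags if the innovations have a finite nonzero cumulant of even order at least four. This holds for every square-summable filter, and finite variance alone is not enough. The squared autocorrelation is a lower bound at every lag when the innovations are normal scale mixtures and the causal filter is either log-convex, as for long memory fractional noise, or invertible ARMA(1,1) with nonincreasing absolute weights. In contrast, every non-Gaussian law with all moments finite and a polynomially decaying characteristic function violates the bound in some invertible ARMA(2,1) model. For long overlapping sums of such innovations, the bound fails at intermediate lags exactly when the skewness is nonzero. With contaminated normal innovations, the first autocorrelation can be near one while the shadow autocorrelation is near zero.

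KEYWORDS: Brascamp–Lieb inequality, entropy, linear process, long memory, mutual information, normal scale mixture, serial dependence, shadow autocorrelation.

## 1. INTRODUCTION

ENTROPY MEASURES OF SERIAL DEPENDENCE are valued because they register dependence that autocorrelations miss (Robinson (1991), Granger and Lin (1994), Hong and White (2005)). To put the two on one scale, Granger and Lin (1994), following Linfoot (1957), convert the mutual information $\mathcal I(j)$ between $X_t$ and $X_{t-j}$ into $\gamma^2(j)=1-\exp[-2\mathcal I(j)]$. This shadow autocorrelation equals the squared autocorrelation $\rho^2(j)$ when the series is Gaussian. Hong and White (2005) study its kernel estimator and propose reading it lag by lag, like a correlogram.

It is tempting to read $\gamma^2(j)$ as $\rho^2(j)$ plus a nonnegative contribution from non-Gaussian features. For a linear process this reading has a precise meaning. The autocorrelations depend only on the filter, so $\gamma^2(j)\ge\rho^2(j)$ says that normal innovations produce the least dependence at lag $j$. Hong and White's simulations point this way. Against one AR(1) filter, with 100 observations and at the 5% level, their test rejects 14.0% of the time under normal innovations and 60.8% of the time under lognormal innovations (their Tables III and IV). We ask whether the inequality is true.

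For general pairs of random variables it is known to hold under normal marginals and to fail in general (Foster and Grassberger (2011)). Comparisons of mutual information with its Gaussian counterpart are nevertheless used as diagnostics for nonlinearity (Paluš (1995)). For linear processes, the entropy power inequality settles the AR(1) case. Hallin (1994) proved a related Chernoff–Savage property of rank tests under local alternatives. To our knowledge, the lag-by-lag question for other filters has not been posed.

Our main result holds for every square-summable filter, causal or not, with no condition on its memory or its signs. If the innovations have a finite nonzero cumulant of even order at least four, then $\gamma^2(j)$ exceeds $\rho^2(j)$ by a fixed factor at all sufficiently long lags. In particular, when all moments are finite, the inequality fails at no more than finitely many lags. We then identify models in which it never fails, including long memory fractional noise and every MA(1) with normal scale mixture innovations. Finally, we show that exceptional lags do occur in familiar models, and that the discrepancy can be almost total.

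Several ingredients are borrowed. The finite differences in the main proof come from the classical proof of the Darmois–Skitovich theorem (Kagan, Linnik, and Rao (1973)). Here they are applied to a first-order departure from independence. The results for all lags combine the entropy form of the Brascamp–Lieb inequality (Ball (1989), Carlen and Cordero-Erausquin (2009)) with the entropy comparisons of Artstein, Ball, Barthe, and Naor (2004) and Eskenazis, Nayar, and Tkocz (2018). Our expansion for diffuse filters adapts the method of Bobkov, Chistyakov, and Götze (2013) to weighted sums. Its leading term is the cumulant approximation familiar from independent component analysis (Comon (1994)).

Section 2 sets out the problem. Section 3 treats long lags, Section 4 gives bounds that hold at every lag, and Section 5 describes the violations. Section 6 concludes. Proofs are collected in the Appendixes. All results concern population quantities, and $C$ is a finite constant whose value may change from line to line.

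## 2. ENTROPY MEASURES FOR LINEAR PROCESSES

We consider

$$X_t=\sum_{i\in\mathbb Z}\psi_i\varepsilon_{t-i},\qquad \rho(j)=\sum_i\psi_i\psi_{i-j}\qquad(j\ge1).\tag{2.1}$$

**ASSUMPTION A.1:** *The $\varepsilon_t$ are i.i.d. with mean zero, variance one, and a density of finite differential entropy. The filter satisfies $\sum_i\psi_i^2=1$.*

The normalizations are immaterial, and we describe filters and innovations up to scale. A filter is causal if $\psi_i=0$ for $i<0$. We write $\kappa_r$ for the $r$th cumulant of $\varepsilon_t$.

Let $\mathcal I(j)$ be the Kullback–Leibler divergence of the law of $(X_t,X_{t-j})$ from the product of its marginals. Under normal innovations it equals $\mathcal I^0(j)\equiv-\frac12\ln[1-\rho^2(j)]$. We say that the *Gaussian bound* holds at lag $j$ if $\mathcal I(j)\ge\mathcal I^0(j)$, that is, if

$$\gamma^2(j)\equiv1-\exp[-2\mathcal I(j)]\ \ge\ \rho^2(j).\tag{2.2}$$

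Let $H(Z)$ be the differential entropy of a random vector $Z$. Let $D(Z)$ be its divergence from the normal law with the same mean and covariance, which is unchanged by invertible linear maps.

No nonzero square-summable sequence is proportional to its own shift. Hence $|\rho(j)|<1$, some two innovations enter $(X_t,X_{t-j})$ through an invertible matrix, and the joint and marginal entropies are finite. Subtracting their Gaussian values gives the known identity (cf. Cardoso (2003))

$$\mathcal I(j)-\mathcal I^0(j)=D(X_t,X_{t-j})-2D(X_t).\tag{2.3}$$

Heuristically, two effects compete in (2.3). Combining the observations can isolate individual innovations and expose non-Gaussianity that neither observation shows alone. But the observations can also display the same non-Gaussian feature, which then counts once in the first term and twice in the second.

## 3. THE GAUSSIAN BOUND AT LONG LAGS

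### 3.1. *Arbitrary Filters*

**ASSUMPTION A.2:** *For some even $n\ge4$, $E\varepsilon_t^n<\infty$ and $\kappa_n\ne0$.*

This holds whenever the excess kurtosis is finite and nonzero. It also holds for every non-Gaussian law with all moments finite. Otherwise $\varepsilon_1-\varepsilon_2$ would have normal moments and hence be normal, and Cramér's theorem would make $\varepsilon_t$ normal.

**THEOREM 3.1:** *Suppose Assumptions A.1 and A.2 hold. Then there are $c>0$ and $j_0<\infty$ such that*

$$\gamma^2(j)\ge(1+c)\rho^2(j)\qquad\text{for all }j\ge j_0 .$$

The constants depend on the process. To see the idea, write the joint density as the product of the marginals times $1+\rho(j)q(x,y)$, as in the local alternatives of Hong and White (2005). Among directions $q$ that produce the required correlation, $q(x,y)=xy$ is the only one for which $\gamma^2(j)/\rho^2(j)\to1$. Every other direction gives a larger ratio. The proof shows that the linear process cannot approach independence along this direction, whatever cancellations its filter contains.

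### 3.2. *The Role of Moments*

If cancellation is limited, finite variance suffices and the factor is explicit. Let

$$J\equiv\sup_{g\in C_c^1(\mathbb R)}\{2Eg'(X_t)-Eg^2(X_t)\}$$

be the Fisher information of $X_t$ for location (Huber (1981, Chapter 4)). Since $X_t$ has unit variance, $J\in[1,\infty]$, with $J=1$ only for normal innovations.

**THEOREM 3.2:** *Suppose Assumption A.1 holds and the filter is causal. Along any sequence $j\to\infty$ on which $\rho(j)\ne0$ and $\sum_i|\psi_i\psi_{i-j}|=O(|\rho(j)|)$,*

$$\liminf\gamma^2(j)/\rho^2(j)\ge J .$$

The condition on the sum is automatic for nonnegative weights. One cannot drop both this condition and Assumption A.2.

**THEOREM 3.3:** *There is a causal process satisfying Assumption A.1 and a sequence of lags $j_k\to\infty$ such that $\rho(j_k)\neq0$ and $\gamma^2(j_k)/\rho^2(j_k)\to0$.*

## 4. THE GAUSSIAN BOUND AT EVERY LAG

We begin with three filters for which little is needed of the innovations.

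**THEOREM 4.1:** *Suppose Assumption A.1 holds. The Gaussian bound holds*

*(a) at every lag if $X_t=\phi X_{t-1}+\varepsilon_t$ with $|\phi|<1$;*

*(b) at every lag if $X_t=\varepsilon_t-\varepsilon_{t-1}$;*

*(c) at every lag $j\le m/2$ if $X_t=\varepsilon_t+\cdots+\varepsilon_{t-m+1}$ and $\varepsilon_t$ is symmetric.*

Part (a) is the entropy power inequality and is included for comparison. The other parts rest on a sufficient condition, Lemma A.2. It says that the bound holds if a suitable quasi-difference $X_t-\beta X_{t-j}$ is at least as far from normal as $X_t$. The coefficient $\beta$ need not be the regression coefficient, and this freedom lets us treat moving averages.

**ASSUMPTION A.3:** *$\varepsilon_t=\tau_t^{1/2}G_t$, where $G_t$ is standard normal and $\tau_t>0$ is independent of $G_t$.*

Examples are Student's $t$ with more than two degrees of freedom and the Laplace, logistic, and contaminated normal laws.

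**THEOREM 4.2:** *Suppose Assumptions A.1 and A.3 hold, the filter is causal, and either*

*(a) $\psi_i>0$ and $\psi_{i+1}/\psi_i$ is nondecreasing for $i\ge0$; or*

*(b) $X_t=\phi X_{t-1}+\varepsilon_t+\theta\varepsilon_{t-1}$ with $|\phi|<1$, $|\theta|<1$, and $|\phi+\theta|\le1$.*

*Then the Gaussian bound holds at every lag. If $\rho(j)\ne0$, equality at lag $j$ holds only for normal innovations.*

Part (a) covers fractional noise with memory parameter $d\in(0,1/2)$, for which $\psi_{i+1}/\psi_i=(i+d)/(i+1)$. It also covers square-summable positive mixtures of positive geometric filters.

Under Assumption A.3 the bound holds for every MA(1). Part (b) gives $|\theta|<1$, time reversal gives $|\theta|>1$, and Theorem 4.1(b) with the symmetry of $\varepsilon_t$ gives $|\theta|=1$.

## 5. VIOLATIONS OF THE GAUSSIAN BOUND

### 5.1. *An Expansion for Diffuse Filters*

**ASSUMPTION A.4:** *$\varepsilon_t$ is not normal, has all moments finite, and satisfies $|Ee^{\mathrm is\varepsilon_t}|=O(|s|^{-c})$ as $|s|\to\infty$ for some $c>0$.*

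Let $k\ge3$ be the smallest order above two with $\kappa_k\ne0$. With $a_i=\psi_i$, $b_i=\psi_{i-j}$, and $\rho=\rho(j)$, define

$$P_{il}\equiv\frac{a_ia_l+b_ib_l-\rho(a_ib_l+b_ia_l)}{1-\rho^2},\qquad \Delta_k\equiv\sum_{i,l}P_{il}^k-2\Big(\sum_i\psi_i^k\Big)^2 .\tag{5.1}$$

The matrix $P$ projects onto the span of the filter and its shift. Its largest diagonal entry $\delta^2\equiv\max_iP_{ii}$ is the largest leverage of one innovation.

**THEOREM 5.1:** *Fix an innovation law satisfying Assumptions A.1 and A.4. Uniformly over filters and lags, as $\delta\to0$,*

$$\mathcal I(j)-\mathcal I^0(j)=\frac{\kappa_k^2}{2\,k!}\,\Delta_k+O(\delta^{2k-3}).$$

### 5.2. *Skewness*

**THEOREM 5.2:** *(a) Suppose Assumptions A.1 and A.4 hold and $X_t=\varepsilon_t+\cdots+\varepsilon_{t-m+1}$. Fix $\eta\in(0,1/2)$. For all sufficiently large $m$ and all $j\in[\eta m,(1-\eta)m]$,*

$$\gamma^2(j)<\rho^2(j)\ \text{ if }\kappa_3\ne0,\qquad\gamma^2(j)>\rho^2(j)\ \text{ if }\kappa_3=0 .$$

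*Uniformly over these lags,*

$$\mathcal I(j)-\mathcal I^0(j)=-\frac{\kappa_3^2}{6m}\left[\frac{\rho(j)}{1+\rho(j)}\right]^3+O(m^{-3/2}).$$

*(b) If $X_t=\varepsilon_t+0.9\,\varepsilon_{t-1}$ and $\varepsilon_t$ is a standardized gamma variable with sufficiently large integer shape, then $\gamma^2(1)<\rho^2(1)$.*

The process in (a) is the series of overlapping $m$-period returns of a random walk. Skewness of either sign lowers its dependence at these lags. Part (a) also shows that the number of exceptional lags in Theorem 3.1 cannot be bounded in terms of the innovation law alone. Part (b) shows that Assumption A.3 cannot be removed from Theorem 4.2(b).

### 5.3. *ARMA(2,1) Models*

With one more autoregressive root, neither symmetry nor Assumption A.3 protects the bound.

**THEOREM 5.3:** *For every innovation law satisfying Assumptions A.1 and A.4, there is a causal invertible ARMA(2,1) filter for which $\gamma^2(1)<\rho^2(1)$.*

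The filter adds a small alternating component, which is very nearly normal, to a smooth component. Successive observations then show essentially the same non-Gaussian feature. If the innovation law may also vary, almost all of the dependence can be removed.

**THEOREM 5.4:** *For every $r\in(0,1)$ there is a sequence of causal invertible ARMA(2,1) processes, with innovations that are mixtures of two centered normal laws, along which $\rho(1)\to r$ and $\gamma^2(1)\to0$.*

Thus no positive function of $\rho(1)$ bounds $\gamma^2(1)$ from below over all linear processes.

## 6. CONCLUSION

Under a mild cumulant condition, a linear process is more dependent than its Gaussian counterpart at every sufficiently long lag with nonzero autocorrelation. In several standard models the comparison holds at all lags. At short lags it can be reversed by skewness, or by an ARMA(2,1) filter for any of the non-Gaussian laws in Assumption A.4. A shadow autocorrelation on either side of the squared autocorrelation is therefore compatible with linearity.

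We have not classified the filters for which the bound holds at every lag under every innovation law. In particular, we do not know whether it does so for the MA(1) with $-1<\theta<0$. Nor do we know the weakest moment condition for Theorem 3.1.

## APPENDIX A: PROOFS OF THEOREMS

The lemmas stated here are proved in Appendix B. We keep the notation $a_i,b_i,\rho$ of (5.1). Square summability gives $\sum_i|a_ib_i|\to0$, and hence $\rho\to0$, as $j\to\infty$.

Let $Q_j$ be the law of $(X_t,X_{t-j})$ and $\Pi$ the product of its marginals. For a fixed bounded $g$ with $\int g\,d\Pi=0$, the Donsker–Varadhan inequality gives

$$\mathcal I(j)\ge\rho\int g\,dQ_j-\ln\int e^{\rho g}d\Pi=\rho\int g\,dQ_j-\frac{\rho^2}2\int g^2d\Pi+O(|\rho|^3).\tag{A1}$$

**PROOF OF THEOREM 3.1:** Suppose the conclusion fails. Then along some sequence $j\to\infty$ we have $\rho\neq0$ and $\limsup2\mathcal I(j)/\rho^2\le1$. All limits below are along this sequence.

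*Step 1: The limiting direction.* Put $r_j=dQ_j/d\Pi$ and $q_j=2(r_j^{1/2}-1)/\rho$. Since $\int(r_j^{1/2}-1)^2d\Pi\le\mathcal I(j)$, we have $r_j^{1/2}\to1$ in $L^2(\Pi)$, and $q_j$ is bounded in $L^2(\Pi)$. Pass to a subsequence on which $q_j$ converges weakly to some $q$. Whenever $gr_j^{1/2}\to g$ in $L^2(\Pi)$,

$$\frac1\rho\int g\,d(Q_j-\Pi)=\int q_j\,g\,\frac{r_j^{1/2}+1}2\,d\Pi\to\int qg\,d\Pi .\tag{A2}$$

This applies to every bounded $g$. It also applies to $g(x,y)=xy$, because $xyr_j^{1/2}\to xy$ in measure and the norms converge:

$$\int x^2y^2r_j\,d\Pi=1+2\rho^2+\kappa_4\sum_ia_i^2b_i^2\to1=\int x^2y^2d\Pi .$$

Hence $\int q\,d\Pi=0$ and $\int xy\,q\,d\Pi=1$.

By (A1) and (A2), $2\int qg\,d\Pi-\int g^2d\Pi\le1$ for every bounded centered $g$. Letting $g\to q$ in $L^2(\Pi)$ gives $\int q^2d\Pi\le1$. Equality must therefore hold in the Cauchy–Schwarz inequality for $\int xy\,q\,d\Pi$, so $q(x,y)=xy$.

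*Step 2: Characteristic functions.* Let $\ell(s)=\ln Ee^{\mathrm is\varepsilon_t}$, so that $\ell^{(n)}(0)=(-1)^{n/2}\kappa_n$. Fix $\eta>0$ so small that, on $[-2n\eta,2n\eta]$, $\ell$ is $n$ times continuously differentiable and

$$|\ell^{(n)}(s)-\ell^{(n)}(0)|\le|\kappa_n|/2 .\tag{A3}$$

The log characteristic function of $X_t$ is $L(s)=\sum_i\ell(\psi_is)$, which may be differentiated termwise $n$ times on this interval. For $s,t\in[0,n\eta]$, the joint characteristic function is $\exp[L(s)+L(t)+\Lambda_j(s,t)]$, where

$$\Lambda_j(s,t)=\sum_i[\ell(sa_i+tb_i)-\ell(sa_i)-\ell(tb_i)].$$

Since $\ell''$ is bounded, $|\Lambda_j|\le C\sum_i|a_ib_i|\to0$. Applying (A2) to $g=e^{\mathrm i(sx+ty)}$ with $q=xy$ gives

$$\Lambda_j(s,t)/\rho\to-L'(s)L'(t).\tag{A4}$$

*Step 3: Differencing.* Let $\nabla_s$ and $\nabla_t$ be forward differences with step $\eta$. Mixed differences annihilate $\ell(sa_i)$ and $\ell(tb_i)$. Hence

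$$\nabla_s^2\nabla_t^{n-2}\Lambda_j(s,t)=\eta^n\sum_ia_i^2b_i^{n-2}\,E\ell^{(n)}\big((s+\xi)a_i+(t+\zeta)b_i\big),\tag{A5}$$

where $\xi$ and $\zeta$ are independent sums of $2$ and $n-2$ independent $\mathrm U[0,\eta]$ variables.

Because $n$ is even, every weight $a_i^2b_i^{n-2}$ is nonnegative. Let $M_j$ be their sum. By (A3), the modulus of (A5) at the origin is at least $\eta^n|\kappa_n|M_j/2$. By (A4), used at finitely many points, it is $O(|\rho|)$. Thus

$$M_j=O(|\rho|).\tag{A6}$$

Now apply $\nabla_s^{n-3}\nabla_t$ to (A5). In the $i$th term this differences $\ell^{(n)}$ at least once with step $\eta a_i$ and once with step $\eta b_i$. If $\omega$ is the modulus of continuity of $\ell^{(n)}$, we obtain

$$|\nabla_s^{n-1}\nabla_t^{n-1}\Lambda_j(0,0)|\le CM_j\,\omega\Big(\eta\max_i\min(|a_i|,|b_i|)\Big).$$

Since $\max_i|a_ib_i|\to0$, (A6) shows that the right side is $o(|\rho|)$. By (A4), $[\nabla^{n-1}L'(0)]^2=0$.

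On the other hand, with $\xi'$ a sum of $n-1$ independent $\mathrm U[0,\eta]$ variables,

$$\nabla^{n-1}L'(0)=\eta^{n-1}\sum_i\psi_i^n\,E\ell^{(n)}(\psi_i\xi').$$

This is nonzero by (A3), because $n$ is even. We have a contradiction. *Q.E.D.*

**PROOF OF THEOREM 3.2:** Let $\mathcal F_s=\sigma(\varepsilon_r:r\le s)$ and $\mathcal P_s=E(\cdot|\mathcal F_s)-E(\cdot|\mathcal F_{s-1})$. We use the coupling of Wu (2005). Let $X_t'$ be $X_t$ with $\varepsilon_s$ replaced by an independent copy $\varepsilon_s'$. For Lipschitz $g$,

$$\mathcal P_sg(X_t)=\psi_{t-s}E[(\varepsilon_s-\varepsilon_s')\bar g'\,|\,\mathcal F_s],\tag{A7}$$

where $\bar g'$ is the average of $g'$ over the segment from $X_t$ to $X_t'$.

Take $g\in C_c^1$, $t=j$, and $s\le0$. The variable $Y_j=\sum_{i<j}\psi_i\varepsilon_{j-i}$ is independent of $(\mathcal F_0,\varepsilon_s')$. Both ends of the segment differ from it by variables of variance $\sum_{i\ge j}\psi_i^2\to0$. So $\bar g'-g'(Y_j)$ is bounded and tends to zero in probability, uniformly in $s$. As $(\varepsilon_s-\varepsilon_s')^2$ has a fixed integrable law,

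$$\|\mathcal P_sg(X_j)-\psi_{j-s}\varepsilon_sEg'(X_0)\|_2\le o(1)|\psi_{j-s}|$$

uniformly in $s\le0$.

Next let $\chi(x)=\max[-K,\min(x,K)]$. In (A7) for $\chi(X_0)$, the average $\bar\chi'$ lies in $[0,1]$ and differs from one with probability at most $2/K^2$. Hence $\|\mathcal P_s\chi(X_0)-\psi_{-s}\varepsilon_s\|_2\le e_K|\psi_{-s}|$, where $e_K\to0$ as $K\to\infty$.

Summing $E[\mathcal P_sg(X_j)\,\mathcal P_s\chi(X_0)]$ over $s\le0$ yields

$$|\operatorname{cov}[g(X_j),\chi(X_0)]-\rho Eg'(X_0)|\le[Ce_K+o(1)]\sum_i|a_ib_i| .$$

Apply (A1) to the product of the centered versions of $g$ and $\chi$, noting that $\operatorname{var}\chi(X_0)\le1$. This gives

$$\liminf2\mathcal I(j)/\rho^2\ge2Eg'(X_0)-Eg^2(X_0)-Ce_K .$$

Let $K\to\infty$ and take the supremum over $g$. Since $\rho\to0$, the same lower bound holds for $\gamma^2(j)/\rho^2$. *Q.E.D.*

**PROOF OF THEOREM 3.3:** We use a standard continuity property. Here $I(\cdot\,;\cdot)$ denotes mutual information.

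**LEMMA A.1:** *Let $Z_m=G+Y_m\in\mathbb R^2$, where $G$ has a fixed nondegenerate normal law and is independent of $Y_m$. If $Z_m\xrightarrow{d}Z$ and $\sup_mE|Z_m|^2<\infty$, the mutual information between the coordinates of $Z_m$ converges to that of $Z$.*

*The innovations.* Put $M_0=1$. For $k\ge1$, set $\alpha_k=4^{-k}/M_{k-1}$ and $e_k=\alpha_k^44^{-4k}$, and choose $M_k\ge4M_{k-1}$ with $M_k^{-1}\ln M_k\le e_k$. Let $\tau=M_k$ with probability $2^{-k}/M_k$ for $k\geq1$, and $\tau=1$ otherwise. Take $\varepsilon_t=\tau_t^{1/2}G_t$, whose variance is $\sigma^2=E\tau\le2$.

Put $\pi_k=\Pr(\tau\ge M_k)\le2^{1-k}/M_k$ and $v_k=E(\tau|\tau<M_k)\leq\sigma^2$. Then

$$\sigma^2-v_k=2^{1-k}-\pi_kv_k\ge2^{-k}.$$

*The filter.* It consists of $\psi_0=1$ and successive blocks. Block $k$ contains $1+N_k$ pairs of weights, the members of each pair being $j_k$ apart. One pair is $(\alpha_k,\alpha_k)$. The others are $(\beta_k,-\beta_k)$, where $N_k\beta_k^2\sigma^2=\alpha_k^2v_k$. The integer $N_k$ is chosen below.

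Take $j_k$ larger than every position already used. Separate the new pairs from each other, and from earlier weights, by gaps exceeding $j_k$. Then these are the only pairs of nonzero weights at distance $j_k$. Also $\sum_i\psi_i^2\le1+4\sum_k\alpha_k^2<\infty$. The autocovariance at lag $j_k$ is $\alpha_k^2(\sigma^2-v_k)$, so

$$\rho^2(j_k)\ge C^{-1}\alpha_k^44^{-k}.\tag{A8}$$

*The information.* Since $\tau\ge1$, the term $\psi_0\varepsilon_t$ contains a standard normal summand. Removing independent summands from the two observations cannot decrease their mutual information. Hence

$$\mathcal I(j_k)\le I(U;V),\qquad U=G_1+A+B,\quad V=G_2+A-B,$$

where the four summands are independent, $G_1,G_2$ are standard normal, $A=\alpha_k\varepsilon$, and $B$ is $\beta_k$ times a sum of $N_k$ innovations. By Lemma A.1, we may choose $N_k$ so large that replacing $B$ by a $\mathrm N(0,\alpha_k^2v_k)$ variable changes $I(U;V)$ by at most $e_k$. Make this replacement.

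Let $\xi$ be the indicator that the innovation in $A$ has $\tau\ge M_k$. Then $I(U;V)$ is at most the entropy of $\xi$ plus $I(U;V|\xi)$. Given $\xi=1$, the information is at most $\frac12\ln(1+C/\pi_k)$, by the capacity bound for a Gaussian channel with input $A-B$. This event and the entropy of $\xi$ together contribute at most $Ce_k$.

Given $\xi=0$, bound the information by the divergence of $(U,V)$ from two independent $\mathrm N(0,1+2\alpha_k^2v_k)$ variables. The variable $(U-V)/\sqrt2$ has exactly this normal law. It is independent of $(U+V)/\sqrt2$, which is normal with variance $1+2\alpha_k^2\tau$ given $\tau$. The divergence is therefore at most the chi-squared divergence of this mixture, which is

$$E(1-\zeta\zeta')^{-1/2}-1,\qquad\zeta=\frac{2\alpha_k^2(\tau-v_k)}{1+2\alpha_k^2v_k}.$$

Here $\tau$ is conditioned on $\tau<M_k$ and $\zeta'$ is an independent copy of $\zeta$. Since $E\zeta=0$ and $|\zeta|\le2\alpha_k^2M_{k-1}\le1/8$, this is at most $C(\alpha_k^2M_{k-1})^4=Ce_k$.

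Thus $\mathcal I(j_k)\le Ce_k$, and (A8) gives $\gamma^2(j_k)/\rho^2(j_k)\le C4^{-3k}$. *Q.E.D.*

**PROOF OF THEOREM 4.1:** (a) Write $X_t=\phi^jX_{t-j}+W$, where $W$ is independent of $X_{t-j}$. Then $\mathcal I(j)=H(X_t)-H(W)$. The entropy power inequality (Stam (1959)) gives $e^{2H(X_t)}\ge\phi^{2j}e^{2H(X_t)}+e^{2H(W)}$, which is (2.2).

The other parts use the following lemma.

**LEMMA A.2:** *Suppose Assumption A.1 holds, $0<\rho/\beta\le1$, and $\rho\beta\le1$. Then there is $c>0$, depending only on $\rho$ and $\beta$, such that*

$$\mathcal I(j)-\mathcal I^0(j)\ge c\,[D(X_t-\beta X_{t-j})-D(X_t)].$$

(b) Only $j=1$, where $\rho=-1/2$, needs proof. Take $\beta=-1$. Then $X_t+X_{t-1}=\varepsilon_t-\varepsilon_{t-2}$ has the law of $X_t$.

(c) Here $\rho=1-j/m$. Take $\beta=1$. By symmetry, $X_t-X_{t-j}$ has the law of a sum of $2j\le m$ innovations. Artstein, Ball, Barthe, and Naor (2004) show that $D(\varepsilon_1+\cdots+\varepsilon_m)$ is nonincreasing in $m$ for i.i.d. square-integrable summands. Hence $D(X_t-X_{t-j})\ge D(X_t)$. *Q.E.D.*

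**PROOF OF THEOREM 4.2:** For unit vectors $w,\psi\in\ell^2$, write $w\succ\psi$ if, for every $m$, the $m$ largest $w_i^2$ sum to at least as much as the $m$ largest $\psi_i^2$. For finite sums, the inequality in the next lemma is due to Eskenazis, Nayar, and Tkocz (2018).

**LEMMA A.3:** *Suppose Assumptions A.1 and A.3 hold and $w\succ\psi$. Then $D(\sum_iw_i\varepsilon_i)\ge D(\sum_i\psi_i\varepsilon_i)$. The inequality is strict if $\max_iw_i^2>\max_i\psi_i^2$ and $\varepsilon_t$ is not normal.*

We may assume $\rho\ne0$. By Lemmas A.2 and A.3, it suffices to find an admissible $\beta$ for which the normalized weights $w$ of $X_t-\beta X_{t-j}$ satisfy $w\succ\psi$ and $\max_i w_i^2>\max_i\psi_i^2$.

(a) Square summability forces every ratio $\psi_{i+1}/\psi_i$ to be less than one, so the weights decrease. Take $\beta=\rho$, and put $T_m=\sum_{i\ge m}\psi_i^2$ for $m\in\mathbb Z$.

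The number $\rho$ is the average of the nondecreasing ratios $\psi_{l+j}/\psi_l$, $l\ge0$, with weights $\psi_l^2$. The average over any upper tail is at least as large, so $\sum_{i\ge m}\psi_i\psi_{i-j}\ge\rho T_{m-j}$. Consequently,

$$\sum_{i\ge m}(\psi_i-\rho\psi_{i-j})^2\le T_m-\rho^2T_{m-j}\le(1-\rho^2)T_m .$$

Since $w_i=(\psi_i-\rho\psi_{i-j})/(1-\rho^2)^{1/2}$, it follows that $\sum_{i<m}w_i^2\ge\sum_{i<m}\psi_i^2$ for all $m$. Thus $w\succ\psi$. Also $w_0^2=\psi_0^2/(1-\rho^2)>\psi_0^2$.

(b) Scale the filter so that $\psi_0=1$ and $\psi_i=c\phi^{i-1}$ for $i\ge1$, where $c=\phi+\theta$. Because $\varepsilon_t$ is symmetric, passing to $(-1)^tX_t$ lets us assume $c>0$. If $\theta\le0$, then $0<c\le\phi$ and part (a) applies.

If $\theta>0$, take $\beta=\psi_j$. Then $|\beta|\le1$ and

$$\frac{\rho}{\beta}=\frac{1+\phi\theta}{1+\phi\theta+\theta c}\in(0,1).$$

The weights of $X_t-\beta X_{t-j}$ are

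$$\psi_0,\ \ldots,\ \psi_{j-1},\ 0,\ -\theta\psi_j,\ -\theta\psi_{j+1},\ \ldots$$

The sequence $\psi_i^2$ is nonincreasing because $c\le1$. Multiplying its nonzero tail by $\theta^2<1$ and renormalizing cannot lower any partial sum, and it strictly raises the first term. *Q.E.D.*

**PROOF OF THEOREM 5.1:** We apply the following expansion twice.

**LEMMA A.4:** *Suppose the innovations satisfy Assumptions A.1 and A.4. Let $w_i\in\mathbb R^d$, $d\in\{1,2\}$, satisfy $\sum_iw_iw_i'=\mathbf I_d$ and $\max_i|w_i|\le\delta$. Uniformly over such weights, as $\delta\to0$,*

$$D\Big(\sum_iw_i\varepsilon_i\Big)=\frac{\kappa_k^2}{2\,k!}\sum_{i,l}(w_i'w_l)^k+O(\delta^{2k-3}).$$

For $(X_t,X_{t-j})$, with covariance matrix $\Sigma$, take $w_i=\Sigma^{-1/2}(a_i,b_i)'$. Then $w_i'w_l=P_{il}$. For $X_t$, take $w_i=\psi_i$ and note that $\psi_i^2\le P_{ii}$. The result follows from (2.3). *Q.E.D.*

**PROOF OF THEOREM 5.2:** (a) Here $\rho=1-j/m$. The vector $m^{1/2}(a_i,b_i)$ equals $(1,0)$, $(1,1)$, and $(0,1)$ for $m(1-\rho)$, $m\rho$, and $m(1-\rho)$ indices, respectively. Thus $\delta^2=O(1/m)$ uniformly over the stated lags. Substitution in (5.1) gives $\Delta_k=2m^{2-k}(1+\rho)^{-k}B_k$, where

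$$B_k=\frac{1+(-\rho)^k}{(1-\rho)^{k-2}}+2\rho+(2^{k-1}-2)\rho^2-(1+\rho)^k .$$

For $k=3$ this reduces to $B_3=-\rho^3$.

For $k\ge4$, the first term is at least $(1+\rho+\cdots+\rho^{k-1})(1-\rho)^{3-k}$. This power series has nonnegative coefficients. The coefficient of $\rho^i$ is $\binom{k-3+i}{i}$ for $i<k$, and is at least one for $i=k$. It is therefore at least $\binom ki$ for every $i\ge3$. Comparing the coefficients with $i\le2$ gives

$$B_k\ge(2^{k-1}-k-1)\rho^2>0 .$$

The remainder in Theorem 5.1 is $O(m^{3/2-k})=o(m^{2-k})$, which proves all the claims in (a).

(b) A standardized gamma variable of shape $m$ is a normalized sum of $m$ standardized exponentials, whose third cumulant is $2$. Apply Lemma A.4 to these summands. For $X_t=\varepsilon_t+\theta\varepsilon_{t-1}$, (2.3) gives

$$\mathcal I(1)-\mathcal I^0(1)=\frac{\Delta_3}{3m}+O(m^{-3/2}),$$

where $\Delta_3$ is computed from the MA(1) filter. Its matrix $P$ projects $\mathbb R^3$ onto the orthogonal complement of $(\theta^2,-\theta,1)'$. Hence

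$$\Delta_3=3\,\frac{1-\theta^2+\theta^4}{1+\theta^2+\theta^4}-\frac{(1-\theta^3+\theta^6)^2}{(1+\theta^2+\theta^4)^3}-\frac{2(1+\theta^3)^2}{(1+\theta^2)^3}.$$

At $\theta=0.9$ this is less than $1.030-0.042-1.008<0$. *Q.E.D.*

**PROOF OF THEOREM 5.3:** For $\phi_1,\phi_2\in(0,1)$ and $\eta>0$, consider the causal filter

$$\psi_i\propto u_i+\eta^{1/2}v_i,\qquad u_i=(1-\phi_1^2)^{1/2}\phi_1^i,\qquad v_i=(1-\phi_2^2)^{1/2}(-\phi_2)^i.\tag{A9}$$

For some $c>0$, its transfer function is proportional to

$$\frac{1+c+(\phi_2-c\phi_1)z}{(1-\phi_1z)(1+\phi_2z)}.$$

This is an invertible ARMA(2,1) filter because $|\phi_2-c\phi_1|<1+c$.

Fix $\eta$ with $(1+\eta)^k<2$. Put $\phi_1=e^{-1/m}$ and $\phi_2=e^{-1/(Km)}$, and let $m\to\infty$ with $K$ fixed. Summing geometric series gives $\sum_iu_iv_i\to0$ and, for $0\le r\le k$,

$$m^{k/2-1}\sum_iu_i^{k-r}v_i^r\to t_r\equiv\begin{cases}\dfrac{2^{k/2}K^{-r/2}}{k-r+r/K},&r\text{ even},\\[2mm]0,&r\text{ odd}.\end{cases}$$

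For $i\ge1$, the vector $(\psi_i,\psi_{i-1})'$ is the image of $(u_i,v_i)'$ under a matrix that does not depend on $i$. This matrix converges to the invertible matrix

$$(1+\eta)^{-1/2}\begin{pmatrix}1&\eta^{1/2}\\1&-\eta^{1/2}\end{pmatrix}.$$

We can therefore standardize $(X_t,X_{t-1})$ so that its weights are $w_i=N_m(u_i,v_i)'$ for $i\ge1$, where $N_m\to\mathbf I_2$, and $|w_0|=O(m^{-1/2})$. In particular, $\delta=O(m^{-1/2})$. Since $\sum_{i,l}P_{il}^k=\|\sum_iw_i^{\otimes k}\|^2$,

$$m^{k-2}\Delta_k\to\sum_{r=0}^k\binom krt_r^2-\frac2{(1+\eta)^k}\left[\sum_{r=0}^k\binom kr\eta^{r/2}t_r\right]^2 .$$

As $K\to\infty$, $t_r\to0$ for every $r\ge1$, while $t_0=2^{k/2}/k$. The right side tends to $t_0^2[1-2(1+\eta)^{-k}]<0$. Fix $K$ large enough to make it negative, and apply Theorem 5.1 with $m$ large. *Q.E.D.*

**PROOF OF THEOREM 5.4:** Choose $\phi_1\in(r,1)$ and $\omega\in(0,1)$ such that $\phi_1(1-\omega)/(1+\omega\phi_1)=r$. Use the filter (A9) with $\eta=\omega\phi_1$, and the innovations

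$$\varepsilon_t=\omega^{1/2}G_t+[(1-\omega)/p]^{1/2}B_tG_t' .$$

Here $G_t,G_t'$ are standard normal, $B_t$ is Bernoulli($p$), and all are independent. As $\phi_2\to1$, $\rho(1)\to(\phi_1-\eta)/(1+\eta)=r$, whatever the value of $p$.

Put $S_t=\sum_iu_i\varepsilon_{t-i}$ and $R_t=\sum_iv_i\varepsilon_{t-i}$. Fix $p$ and let $\phi_2\to1$. Then $R_t+R_{t-1}\to0$ in $L^2$, and $R_t$ is asymptotically standard normal by Lindeberg's theorem. Any fixed number of innovations makes a vanishing contribution to $R_t$, so $R_t$ is asymptotically independent of $(S_t,S_{t-1})$. Hence

$$(1+\eta)^{1/2}(X_t,X_{t-1})\xrightarrow{d}(S_t+\eta^{1/2}R,\ S_{t-1}-\eta^{1/2}R),$$

where $R$ is an independent standard normal variable.

Now let $p\to0$. The part of $S_t$ due to the contamination has $L^1$ norm at most $p^{1/2}\sum_iu_i\to0$. The limiting pair is therefore normal with covariance $\omega\phi_1-\eta=0$.

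Along a diagonal sequence, then, $\rho(1)\to r$ and $(X_t,X_{t-1})$ converges in law to an independent pair. The $G_t$ contribute an independent normal summand whose covariance matrix has eigenvalues $\omega[1\pm\rho(1)]$, which stay bounded away from zero. Lemma A.1 gives $\mathcal I(1)\to0$. *Q.E.D.*

## APPENDIX B: PROOFS OF TECHNICAL LEMMAS

**PROOF OF LEMMA A.1:** Dividing characteristic functions shows that $Y_m$ converges in law. The densities $p_m$ of $Z_m$ are therefore uniformly bounded and converge pointwise to the density of $Z$. We have $|p_m\ln p_m|\le Cp_m^{3/4}$, and Hölder's inequality gives

$$\int_{|z|>R}p_m^{3/4}dz\le(E|Z_m|^2)^{3/4}\Big(\int_{|z|>R}|z|^{-6}dz\Big)^{1/4}.$$

This tends to zero as $R\to\infty$, uniformly in $m$. Hence $H(Z_m)\to H(Z)$. The same argument applies to each coordinate. *Q.E.D.*

**PROOF OF LEMMA A.2:** We use the entropy form of the geometric Brascamp–Lieb inequality (Carlen and Cordero-Erausquin (2009)). If unit vectors $e_l\in\mathbb R^2$ and numbers $c_l\ge0$ satisfy $\sum_lc_le_le_l'=\mathbf I_2$, then

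$$H(Z)\le\sum_lc_lH(e_l'Z)$$

for every $Z$ with finite second moments and finite entropy. Taking traces gives $\sum_lc_l=2$. When $Z$ has covariance $\mathbf I_2$, the inequality therefore reads $D(Z)\ge\sum_lc_lD(e_l'Z)$.

Let $Z$ be the standardized version of $(X_t,X_{t-j})$. Then $X_t=e_1'Z$ and $X_{t-j}=e_2'Z$ for unit vectors with $e_1'e_2=\rho$. We have

$$\begin{aligned}(1-\rho^2)\mathbf I_2&=e_1e_1'+e_2e_2'-\rho(e_1e_2'+e_2e_1')\\&=\Big(1-\frac\rho\beta\Big)e_1e_1'+(1-\rho\beta)e_2e_2'+\frac\rho\beta(e_1-\beta e_2)(e_1-\beta e_2)' .\end{aligned}$$

The three coefficients are nonnegative. The unit vector along $e_1-\beta e_2$ receives the weight

$$c=\frac\rho\beta\cdot\frac{1+\beta^2-2\beta\rho}{1-\rho^2}>0 .$$

Since $D(X_{t-j})=D(X_t)$, we obtain $D(Z)\ge(2-c)D(X_t)+cD(X_t-\beta X_{t-j})$. Now use (2.3). *Q.E.D.*

**PROOF OF LEMMA A.3:** Let $\lambda$ and $\nu$ list the nonzero $w_i^2$ and $\psi_i^2$ in decreasing order, padded with zeros if necessary. Put $T_\lambda=\sum_i\lambda_i\tau_i$. The two sums have the laws of $W=T_\lambda^{1/2}G$ and $X=T_\nu^{1/2}G$, with $G$ an independent standard normal variable.

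We first show that $T_\nu$ precedes $T_\lambda$ in convex order. For finite vectors, $\nu$ is an average of permutations of $\lambda$, and Jensen's inequality applies. In general, keep the first $m$ entries of each vector. Add the remaining mass of $\lambda$ to its first entry, and divide the remaining mass of $\nu$ into finitely many pieces no larger than $\nu_m$. Majorization is preserved. The associated sums converge in $L^1$ as $m\to\infty$, so the convex order passes to the limit.

We now follow Eskenazis, Nayar, and Tkocz (2018). Let $f$ be the density of $X$. The function

$$\Phi(y)=-\ln f(y^{1/2})=-\ln E\big[(2\pi T_\nu)^{-1/2}e^{-y/(2T_\nu)}\big]$$

is concave on $(0,\infty)$. Hence

$$H(W)\le-E\ln f(W)=E\Phi(T_\lambda G^2)\le E\Phi(T_\nu G^2)=H(X).$$

Both variances equal one, so $D(W)\ge D(X)$.

If equality holds, the first inequality shows that $W$ and $X$ have the same law. Their characteristic functions at $\sqrt2$ then give $\sum_iK(\lambda_i)=\sum_iK(\nu_i)$, where $K(x)=\ln Ee^{-x\tau}$. For nonnormal innovations $K''>0$ on $(0,\infty)$, and

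$$K(x)+x=\int_0^\infty(x-y)_+K''(y)\,dy .$$

Majorization gives $\sum_i(\lambda_i-y)_+\ge\sum_i(\nu_i-y)_+$ for all $y>0$, with strict inequality for $\nu_1<y<\lambda_1$. Equality is therefore impossible when $\lambda_1>\nu_1$. *Q.E.D.*

**PROOF OF LEMMA A.4:** Let $p$ and $\hat p$ be the density and characteristic function of $\sum_iw_i\varepsilon_i$. Let $\varphi$ be the standard normal density on $\mathbb R^d$. Constants depend only on the innovation law.

*Large frequencies.* For some $c>0$, $|Ee^{\mathrm is\varepsilon_t}|\le(1+s^2)^{-c}$ for all $s$. This follows from the positive variance near zero, the existence of a density on intermediate ranges, and Assumption A.4 at infinity. Since $(w_i't)^2\le\delta^2|t|^2$ and $\sum_i(w_i't)^2=|t|^2$, concavity of the logarithm gives

$$|\hat p(t)|\le(1+\delta^2|t|^2)^{-c/\delta^2}.$$

The integral of this bound over $|t|>\delta^{-1/6}$ is of smaller order than every power of $\delta$.

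*Small frequencies.* Put $N=4k+1$ and

$$S(t)=\sum_{r=k}^N\frac{\kappa_r}{r!}\sum_i(\mathrm iw_i't)^r .$$

The terms of degree $r$ have coefficients $O(\delta^{r-2})$. For $|t|\le\delta^{-1/6}$ we have $|S(t)|\le C\delta|t|^3$, and Taylor's theorem gives $\ln\hat p(t)=-|t|^2/2+S(t)+O(\delta^{4k}|t|^{N+1})$. Hence

$$\hat p(t)=e^{-|t|^2/2}\Big[\sum_{l=0}^N\frac{S(t)^l}{l!}+O\big(\delta^{4k}(1+|t|)^{3N+3}\big)\Big].$$

Fourier inversion now yields

$$\sup_x|p(x)-\varphi(x)[1+R(x)]|=O(\delta^{4k}),\tag{B1}$$

where $R$ is a combination of Hermite polynomials of degrees between $3$ and $N^2$. Its leading part is

$$R_k(x)=\frac{\kappa_k}{k!}\sum_{i:\,w_i\neq0}|w_i|^k\,\mathrm{He}_k(w_i'x/|w_i|).$$

The coefficients of $R_k$ are $O(\delta^{k-2})$. Those of $R-R_k$ are $O(\delta^{k-1})$, because $2k-4\ge k-1$. The covariance formula for Hermite polynomials gives

$$\int R_k^2\varphi\,dx=\frac{\kappa_k^2}{k!}\sum_{i,l}(w_i'w_l)^k .$$

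*The divergence.* Write the divergence as $\int\varphi F(p/\varphi)\,dx$, where $F(r)=r\ln r-r+1\ge0$. Let $B=\{x:|x|^2\le4k\ln(1/\delta)\}$. On $B$ we have $\varphi\ge C^{-1}\delta^{2k}$, so $p/\varphi=1+R+O(\delta^{2k})$, and $\sup_B|R|\to0$. Outside $B$, any fixed polynomial times $\varphi$ has absolute integral $O(\delta^{2k-1})$. Using $F(r)=\frac12(r-1)^2+O(|r-1|^3)$ and $3k-6\ge2k-3$, we get

$$\int_B\varphi F(p/\varphi)\,dx=\frac12\int R_k^2\varphi\,dx+O(\delta^{2k-3}).$$

By (B1), $p$ is uniformly bounded, so $\varphi F(p/\varphi)\le C(1+|x|^2)p+\varphi$. The functions $p$ and $\varphi(1+R)$ have the same integral against $1+|x|^2$ over $\mathbb R^d$. Their integrals over $B$ differ by $O(\delta^{4k-1})$, again by (B1). Therefore $\int_{B^c}(1+|x|^2)p\,dx=O(\delta^{2k-1})$, and the contribution of $B^c$ is absorbed in the remainder. *Q.E.D.*
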